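\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,theorem}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}{Lemma}[section]
\newtheorem{prp}{Proposition}[section]
\theorembodyfont{\rmfamily}
\newtheorem{algo}{Algorithm}[section]
\numberwithin{equation}{section}
\newcommand{\Gt}{\widetilde G}
\newcommand{\Qt}{\widetilde Q}
\newcommand{\St}{\widetilde\Sigma}
\newcommand{\qt}{\tilde q}
\newcommand{\Bc}{\mathcal B}
\newcommand{\Ic}{\mathcal I}
\newcommand{\R}{\mathbb R}
\newcommand{\ul}{\underline u}
\newcommand{\uu}{\overline u}
\newcommand{\ii}{\mathrm i}
\newcommand{\ep}{\varepsilon}

\begin{document}
\title{Sharp Trace-Class Conditions and Eigenvalue Decay for MCMC Algorithms for Student-$t$ Regression Models}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper concerns the collapsed Gibbs and parameter expanded data augmentation algorithms studied by Hamura (2026) for Student-$t$ regression under an improper prior.
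First, for arbitrary data with a proper posterior, we find an explicit threshold for the degrees of freedom.
The Markov operator is trace-class above it, compact but not trace-class at it, and noncompact below it.
For data in general position, the threshold tends to zero as the sample size grows, whereas the known sufficient conditions under the standard prior require more degrees of freedom than the dimension of the response.
Second, we show that the eigenvalues decay at a stretched exponential rate above the threshold.
We determine the exact order of their logarithms for all univariate data and for generic multivariate data.
For example, the univariate collapsed algorithm with $p$ covariates has $\log(1/\lambda_k)\asymp k^{1/(2p)}$.
Finally, we weaken the condition under which the estimator used to bound the spectral gap has finite variance.
\end{abstract}

\section{Introduction}
Posterior computation for robust regression with Student-$t$ errors is usually based on attaching a latent gamma weight to each observation.
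The parameters are easy to sample given the weights, and the weights are easy to sample given the parameters.

Geometric ergodicity of the resulting chain under improper priors was studied by \cite{rh2010}, \cite{hjkq2018}, and \cite{h2024}.
Under proper priors, uniform ergodicity was proved by \cite{h2024} and \cite{dh2026}.
If the Markov operator is trace-class, its spectral gap can moreover be estimated by the method of \cite{qhk2019}.
This property was established by \cite{qh2018} for mixing densities that vanish quickly at the origin, a class that excludes gamma densities.

The closest earlier work is that of Hamura \cite{h2026}.
It shows that the standard algorithm for univariate Student-$t$ regression is not trace-class under an improper prior, and it gives sufficient conditions for a collapsed algorithm (Theorem 3.2 there) and a parameter expanded algorithm (Theorem 4.1 there) to be trace-class.
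The proofs use that the data are in general position.
Under the independence Jeffreys prior, the conditions require more than $d$ degrees of freedom for $d$-dimensional responses, so Cauchy errors are not covered for any sample size.

Here, we replace both conditions by one that is necessary and sufficient, and we strengthen summability of the eigenvalues to two-sided estimates.
In Section \ref{sec:model}, we write the two algorithms in a common form.
In Section \ref{sec:trace}, we determine when the operator is trace-class and when it is compact, without assuming general position.
In Section \ref{sec:decay}, we obtain the order of decay of the eigenvalues.
In Section \ref{sec:gap}, we give a consequence for spectral gap estimation.

\section{The Model and Algorithms}
\label{sec:model}
\subsection{The model and conditional distributions}
Let $p,d\ge1$ and $a,b>0$, and suppose that
\[
y_i\sim{\rm N}_d(\Bc^\top x_i,\Sigma/u_i),\qquad u_i\sim{\rm Ga}(a,b),\qquad i=1,\dots,n,
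\]
where $\Bc\in\R^{p\times d}$ and the prior is $p(\Bc,\Sigma)\propto|\Sigma|^{-c}$.
The errors have $2a$ degrees of freedom, and $c=(d+1)/2$ gives the independence Jeffreys prior.
Put
\[
r=p+d,\qquad s=a+d/2,\qquad \nu=n-p-d-1+2c,\qquad z_i=(x_i^\top,y_i^\top)^\top\in\R^r .
\]
We assume throughout that the posterior is proper, that the $z_i$ span $\R^r$, and that $\nu>d-1$.
The last two conditions are necessary for the first (see Remark 1 of \cite{qh2018}).
We also take all $z_i\neq0$.
This loses no generality, since a zero row can be deleted if $c$ is increased by $1/2$.
All distributions below are conditional on the data.

Let $q_i=(y_i-\Bc^\top x_i)^\top\Sigma^{-1}(y_i-\Bc^\top x_i)/2$ and $Q=\sum_iq_i$.
We introduce a working parameter $\alpha$, as in \cite{lw1999}, by one of two rules.
\begin{itemize}
\item In the \emph{expanded case}, $e_0,f>0$ and $\alpha\sim{\rm Ga}(e_0,f)$ independently of $(\Bc,\Sigma,u)$.
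\item In the \emph{collapsed case}, $e_0=f=0$ and $\alpha=Q$.
\end{itemize}
In both cases, let $\St=\alpha\Sigma$, $\qt_i=q_i/\alpha$, $\Qt=Q/\alpha$, and
\[
\kappa=d(\nu+p)/2+e_0=d(n+2c-d-1)/2+e_0 .
\]

\begin{algo}
\label{algo}
One update of $(\Bc,\St)$ consists of the following steps.
\begin{itemize}
\item Draw $\alpha$ from the density proportional to $\alpha^{\kappa-1}e^{-f\alpha}\prod_i(b+\alpha\qt_i)^{-s}$, and then draw $u_i\sim{\rm Ga}(s,b+\alpha\qt_i)$ independently for $i=1,\dots,n$.
\item Draw $(\Bc,\Sigma)$ from its matrix-normal-inverse-Wishart distribution given $u$, generate a new $\alpha$ by the chosen rule, and set $\St=\alpha\Sigma$.
\end{itemize}
\end{algo}

The expanded case is Algorithm 4.1 of \cite{h2026}, where $e_0$ is called $e$.
In the collapsed case with $d=c=1$, $\St$ is a function of $\Bc$ and we recover Algorithm 3.2 of \cite{h2026}.

It is convenient to combine the parameters into the $r\times d$ matrix
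\[
G=\begin{pmatrix}G_x\\G_y\end{pmatrix}=2^{-1/2}\begin{pmatrix}-\Bc\\I_d\end{pmatrix}\Sigma^{-1/2}O,
\]
where $O$ is an independent uniformly distributed orthogonal matrix.
Then $q_i=\|G^\top z_i\|^2$.
The Jacobians $d\Bc=|\det G_y|^{-p}dG_x$, $d\Sigma=|\Sigma|^{d+1}d(\Sigma^{-1})$, and $d(\Sigma^{-1})\,dO\propto|\det G_y|\,dG_y$ give
\begin{equation}
p(G,u)\propto|\det G_y|^{\nu-d}\,w(u)\exp\Big(-\sum_iu_iq_i\Big),\qquad w(u)=\prod_i{\rm Ga}(u_i|s,b).
\label{eq:joint}
\end{equation}
Let $\Gt=G/\sqrt\alpha$.
The measure $|\det G_y|^{\nu-d}dG$ is homogeneous of degree $d(\nu+p)$.
Hence, using polar coordinates in the collapsed case, we have $p(u,\alpha|\Gt)\propto\alpha^{\kappa-1}w(u)e^{-\alpha\Lambda}$ with $\Lambda=f+\sum_iu_i\qt_i$.
This is the distribution sampled in the first step of the algorithm, and
\begin{equation}
p(u|\Gt)=w(u)\Lambda^{-\kappa}/F,\qquad F=F(\Gt)=\int w(u)\Lambda^{-\kappa}du .
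\label{eq:cond}
\end{equation}
When $f=0$, propriety forces $ns>\kappa$, because the density of $\alpha$ in the first step must be integrable for almost every $\Gt$.

\subsection{The Markov operator}
Define $T\phi(\Gt)=E[\phi(u)|\Gt]$, acting between the $L^2$ spaces of the marginal posteriors.
The function $T\phi$ depends only on $(\Bc,\St)$, and the Markov operator of Algorithm \ref{algo} is $K=TT^*$.
The operator $T^*T$ belongs to the reversible chain of weights, one step of which we write as $u\to\Gt\to u'$.
Thus $K$ is compact if and only if $T$ is, and ${\rm tr}\,K=\|T\|_{\rm HS}^2$ (compare Theorem 2 of \cite{qhk2019}).
Since $T$ has kernel $p(u|\Gt)/p(u)$, for any set $\mathcal E$ of weights we have
\begin{equation}
\|T1_{\mathcal E}\|_{\rm HS}^2=\int_{\mathcal E}E[\,p(u|\Gt)\,|\,u]\,du .
\label{eq:HS}
\end{equation}

We write $\lesssim$, $\gtrsim$, and $\asymp$ for bounds up to positive constants that depend only on the data and hyperparameters.
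The letter $M$ denotes such a constant and may change from line to line.
Increasing order statistics are written as $u_{(1)}\le\dots\le u_{(n)}$.

\section{Trace-Class Results}
\label{sec:trace}
The data enter our condition through the integer
\begin{equation}
m=\min_{v\in\R^r\setminus\{0\}}\#\{i: z_i^\top v\ne0\},
\label{eq:m}
\end{equation}
the smallest number of observations whose deletion lowers the rank of $(z_1,\dots,z_n)$.
We have $1\le m\le n-r+1<n$, and $m=n-r+1$ under the general position condition
\begin{itemize}
\item[(G)] any $r$ of $z_1,\dots,z_n$ are linearly independent.
\end{itemize}

\begin{thm}
\label{thm:trace}
The following statements hold in both the expanded and collapsed cases.
\begin{itemize}
\item[{\rm(i)}] If $ms>\kappa$, then $K$ is trace-class and the chain is uniformly ergodic.
\item[{\rm(ii)}] If $ms=\kappa$, then $K$ is compact but not trace-class.
\item[{\rm(iii)}] If $ms<\kappa$, then $K$ is not compact.
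\end{itemize}
\end{thm}

Under (G), the conditions on $a$ in Theorems 3.2 and 4.1 of \cite{h2026} both read $ms>2\kappa$.
The latter theorem also assumes $e_0>d(d-1)/2$, which is not needed here.
If (G) holds and $c=(d+1)/2$, then $K$ is trace-class if and only if
\[
2a>\frac{d(p+d-1)+2e_0}{n-p-d+1}.
\]
Thus any positive number of degrees of freedom suffices for large $n$.
For example, the univariate collapsed algorithm with Cauchy errors is trace-class exactly when $n>2p$.

The proof uses two lemmas, which are given after it.
Ordering the weights, and bounding $F$ from below by a power of $f+\Qt$, are ideas from \cite{h2026}.
The gain in (i) comes from estimating only $p(u|\Gt)$ and letting the other conditional distribution integrate to one.

\bigskip\noindent
{\bf Proof of Theorem \ref{thm:trace}.}\ \
Let $\ul=\min\{1,u_{(m)}\}$ and $\uu=\max\{1,u_{(n)}\}$.
By Lemma \ref{lem:rank},
\begin{equation}
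\ul\,(f+\Qt)\lesssim\Lambda\le\uu\,(f+\Qt).
\label{eq:Lambda}
\end{equation}
Therefore $F\gtrsim(f+\Qt)^{-\kappa}$ and, whatever the value of $ms$,
\begin{equation}
p(u|\Gt)\lesssim w(u)\,\ul^{-\kappa}.
\label{eq:env}
\end{equation}

\emph{Part (i).}
Under $w$, the event $u_{(m)}\le t$ has probability $\lesssim t^{ms}$.
Hence
\begin{equation}
\int w(u)\,\ul^{-\kappa'}du<\infty\qquad\text{for all }\kappa'<ms.
\label{eq:mom}
\end{equation}
If $ms>\kappa$, then (\ref{eq:HS}) and (\ref{eq:env}) give ${\rm tr}\,K<\infty$.
Moreover, (\ref{eq:Lambda}) now gives
\begin{equation}
F\asymp(f+\Qt)^{-\kappa},
\label{eq:F}
\end{equation}
so that $p(u|\Gt)\gtrsim w(u)\uu^{-\kappa}$ for every $\Gt$.
This yields a minorization on the whole state space and hence uniform ergodicity.

\emph{Part (iii) and the second assertion of part (ii).}
Suppose that $ms\le\kappa$.
Let $v$ attain the minimum in (\ref{eq:m}), and let $J=\{i:z_i^\top v\neq0\}$.
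For $l\ge1$ and $t=2^{-l}$, define the disjoint sets
\[
\mathcal E_l=\{u: t\le u_i<2t\text{ for }i\in J,\ 1\le u_i<2\text{ for }i\notin J\}.
\]
Put $W=\sum_iu_iz_iz_i^\top$ and $h_i=z_i^\top W^{-1}z_i$.
We always have $h_i\le1/u_i$, since $W\ge u_iz_iz_i^\top$.
On $\mathcal E_l$, we also have $h_i\ge(z_i^\top v)^2/(v^\top Wv)\gtrsim1/t$ for $i\in J$, and $h_i\ge\|z_i\|^2/\|W\|\gtrsim1$ for $i\notin J$.
Thus $h_i\asymp1/u_i$ on $\mathcal E_l$.

By Lemma \ref{lem:lev} and Markov's inequality, the following event has probability $\gtrsim1$ given any $u\in\mathcal E_l$: $q_i\asymp1/u_i$ for all $i$ and, if $f>0$, $1\le\alpha\le2$.
On this event, (\ref{eq:cond}) gives
\[
p(u'|\Gt)\asymp w(u')(S+S'/t)^{-\kappa}/H(t),\qquad S=f+\sum_{i\notin J}u_i',\qquad S'=\sum_{i\in J}u_i',
\]
where $H(t)=E_w[(S+S'/t)^{-\kappa}]$.
In particular, $P(u'\in\mathcal E_l|\Gt)\gtrsim t^{ms}/H(t)$.
Under $w$, the variables $S-f\sim{\rm Ga}((n-m)s,b)$ and $S'\sim{\rm Ga}(ms,b)$ are independent.
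Substituting $S'=tSx$, we obtain
\[
H(t)\asymp t^{ms}E_w\Big[S^{ms-\kappa}\int_0^\infty\frac{x^{ms-1}e^{-btSx}}{(1+x)^\kappa}dx\Big].
\]
If $ms<\kappa$, the inner integral is bounded, and $E_w[S^{ms-\kappa}]<\infty$ because $f>0$ or $ns>\kappa$.
If $ms=\kappa$, the inner integral is $\lesssim l+|\log S|$, whose mean is $\lesssim l$.
Hence the orthonormal functions $\phi_l=1_{\mathcal E_l}/P(u\in\mathcal E_l)^{1/2}$ satisfy
\[
\|T\phi_l\|^2=P(u'\in\mathcal E_l|u\in\mathcal E_l)\gtrsim
\begin{cases}1,&ms<\kappa,\\1/l,&ms=\kappa.\end{cases}
\]
So $T$ is not compact in the first case and not Hilbert--Schmidt in the second.

\emph{Compactness in part (ii).}
Suppose that $ms=\kappa$.
We prove a drift condition with an arbitrarily small rate, a known route to bounds on the essential spectrum (see, for example, \cite{w2004}).
Let $\eta$ be as in Lemma \ref{lem:lev}, and put
\[
V(u)=(\uu/\ul)^\eta,\qquad\rho=\Qt/(f+\qt_{(n-m)}).
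\]
We have $\rho\le\sum_{i,j}q_i/q_j$, and $h_i/h_j\lesssim\uu/\ul$ by Lemma \ref{lem:rank}.
Lemma \ref{lem:lev} and the Cauchy--Schwarz inequality therefore give
\begin{equation}
E[\rho^\eta|u]\lesssim V(u).
\label{eq:rho}
\end{equation}

Let $\alpha'$ be the working parameter drawn from $\Gt$ in the first step of Algorithm \ref{algo}, and let $\tau=\alpha'\Qt$.
The $u_i'$ are independent ${\rm Ga}(s,1)$ variables divided by numbers in $[b,b+\tau]$.
Since $\eta<s$, it follows that $E[V(u')|\Gt,\tau]\lesssim1+\tau^\eta$.
The density of $\tau$ given $\Gt$ is proportional to $\tau^{\kappa-1}\pi_0(\tau)$, where $\pi_0(\tau)=e^{-f\tau/\Qt}\prod_i(b+\tau\qt_i/\Qt)^{-s}$.
By Lemma \ref{lem:rank}, the factors with the $m$ largest $\qt_i$ have product $\asymp(1+\tau)^{-\kappa}$.
Using $e^{-x}\lesssim(1+x)^{-s}$ and the factor with $\qt_{(n-m)}$ for the upper bound, we find that
\[
1(\tau\le\rho)\lesssim(1+\tau)^\kappa\pi_0(\tau)\lesssim(1+\tau/\rho)^{-s}.
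\]
If $\Qt\ge1$, then $\rho\ge1/(f+1)$ and
\[
E[\tau^\eta|\Gt]\lesssim\frac{\int_0^\infty\tau^{\eta-1}(1+\tau/\rho)^{-s}d\tau}{\int_0^\rho\tau^{\kappa-1}(1+\tau)^{-\kappa}d\tau}\lesssim\frac{\rho^\eta}{\log(2+\rho)}.
\]
If $\Qt<1$, then $f>0$ and $\alpha'$ is stochastically smaller than ${\rm Ga}(\kappa,f)$, so $E[\tau^\eta|\Gt]\lesssim1$.
Together with (\ref{eq:rho}), this shows that for every $\ep>0$ there is $C_\ep<\infty$ such that
\[
E[V(u')|u]\le\ep V(u)+C_\ep .
\]
Let $\mathcal E=\{V>C_\ep/\ep\}$.
If $\phi$ vanishes outside $\mathcal E$, the arithmetic-geometric mean inequality and reversibility give
\[
\|T\phi\|^2=E[\phi(u)\phi(u')]\le E[\phi(u)^2V(u')/V(u)]\le2\ep\|\phi\|^2 .
\]
Outside $\mathcal E$, $\ul$ is bounded away from zero, so $T1_{\mathcal E^c}$ is Hilbert--Schmidt by (\ref{eq:HS}) and (\ref{eq:env}).
Thus $T$ is a norm limit of compact operators.
\hfill$\Box$

\begin{lem}
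\label{lem:rank}
We have $u_{(m)}I_r\lesssim W\lesssim u_{(n)}I_r$, $\sum_iu_iq_i\gtrsim u_{(m)}Q$, and $q_{(n-m+1)}\gtrsim Q$.
\end{lem}

\noindent{\bf Proof.}\ \
By (\ref{eq:m}), any $n-m+1$ of the $z_i$ span $\R^r$.
For any set $J$ of $n-m+1$ indices, we therefore have $\sum_{i\in J}z_iz_i^\top\gtrsim I_r$ and $\sum_{i\in J}q_i\gtrsim Q$.
Apply this to the indices of the largest $u_i$ and to those of the smallest $q_i$.
The upper bound on $W$ is immediate.
\hfill$\Box$

\begin{lem}
\label{lem:lev}
There is $0<\eta<\min\{1,s\}$ such that, for all $i$ and $u$,
\[
E[(q_i/h_i)^{2\eta}+(q_i/h_i)^{-2\eta}\,|\,u]\lesssim1 .
\]
\end{lem}

\noindent{\bf Proof.}\ \
Write $W=C^\top C$ with $C$ upper triangular, and let $\Xi=CG$.
The lower block $\Xi_y$ is $G_y$ multiplied by an invertible matrix depending only on $u$.
By (\ref{eq:joint}), the density of $\Xi$ given $u$ is therefore proportional to $|\det\Xi_y|^{\nu-d}\exp\{-{\rm tr}(\Xi^\top\Xi)\}$, which does not involve $u$.
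Also, $q_i/h_i=\|\Xi^\top\omega\|^2$ for the unit vector $\omega=(C^\top)^{-1}z_i/h_i^{1/2}$.

Under the Gaussian density proportional to $\exp\{-{\rm tr}(\Xi^\top\Xi)\}$, we have $2\|\Xi^\top\omega\|^2\sim\chi^2_d$, and $2^d(\det\Xi_y)^2$ is a product of independent $\chi^2_1,\dots,\chi^2_d$ variables.
Since $\nu-d>-1$, the factor $|\det\Xi_y|^{\nu-d}$ has a finite Gaussian moment of some order greater than one.
H\"older's inequality gives the claim for small $\eta$.
\hfill$\Box$

\section{The Decay of the Eigenvalues}
\label{sec:decay}
\subsection{Results}
In this section, we suppose that $ms>\kappa$.
Let $1=\lambda_1\ge\lambda_2\ge\cdots$ be the eigenvalues of $K$, and let
\[
N(L)=\#\{k:\lambda_k\ge e^{-L}\}.
\]
Put $\iota=1$ in the expanded case and $\iota=0$ in the collapsed case.
Let $D=pd+d(d+1)/2$ be the number of parameters.
Besides (G), we use the condition
\begin{itemize}
\item[(S)] the matrices $z_1z_1^\top,\dots,z_nz_n^\top$ span the symmetric $r\times r$ matrices.
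\end{itemize}
Both conditions hold almost surely if $n\ge r(r+1)/2$ and the data, apart from a possible intercept, have a joint density.

\begin{thm}
\label{thm:decay}
Suppose that $ms>\kappa$, and let $L\to\infty$.
\begin{itemize}
\item[{\rm(i)}] For arbitrary data,
\[
L^{2r-2+2\iota}\lesssim N(L)\lesssim L^{D+r-2+2\iota}.
\]
If $d=1$, the exponents agree, and $\log(1/\lambda_k)\asymp k^{1/(2p+2\iota)}$ as $k\to\infty$.
\item[{\rm(ii)}] Under {\rm(G)} and {\rm(S)},
\[
N(L)\asymp\begin{cases}L^{D-1+2\iota}(\log L)^{p+1},&d=2,\\L^{D-1+2\iota},&d\ge3.\end{cases}
\]
The upper bounds need only {\rm(G)}, and the lower bounds need only {\rm(S)}.
\end{itemize}
\end{thm}

In particular, as soon as $K$ is trace-class, $\sum_k\lambda_k^\ep<\infty$ for every $\ep>0$.
The exponents do not depend on the degrees of freedom.
The constants depend on the data, so the theorem does not quantify the spectral gap itself.

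Stretched exponential decay is familiar for Hankel operators (\cite{w1966}), and our two basic tools are classical.
For the upper bounds, we use polynomial approximation on geometrically graded cells, as in $hp$ approximation (\cite{gb1986}).
For the lower bounds, we use the Mellin transform of a kernel that depends on products of its arguments (see, for example, \cite{y2014}).

Below, $L$ is a large integer and no constant depends on $L$.
Let $d_j=\min\{d,j\}-1$, so that $\sum_{j=1}^rd_j=D-r$.
The orders in (ii) come from
\begin{equation}
\sum_{t_2,\dots,t_r}\ \prod_{j=2}^r(L/t_j)^{d_j}\asymp\begin{cases}L^{D-r}(\log L)^{r-1},&d=2,\\L^{D-r},&d\ge3,\end{cases}
\label{eq:sum}
\end{equation}
where the sum may be over integers $1\le t_2\le\dots\le t_r\le3L$ or over integers $1<t_2<\dots<t_r\le L$.
For $d=2$, this holds because $d_2=\dots=d_r=1$.
For $d\ge3$, it holds because $d_2=1$, $d_j\ge2$ for $j\ge3$, and $\sum_{t_2\le t_3}t_2^{-1}t_3^{-2}<\infty$.

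\subsection{Proof of the upper bounds}
Let $\mathcal U=[e^{-L},e^L]^n$.
By (\ref{eq:HS}), (\ref{eq:env}), (\ref{eq:mom}), and H\"older's inequality, $\|T1_{\mathcal U^c}\|_{\rm HS}\lesssim e^{-L/M}$.
Suppose that, for $u\in\mathcal U$ and all $\Gt$, we can approximate $\Lambda^{-\kappa}$ with relative error $\lesssim e^{-L/M}$ by a sum of $R$ products of a function of $u$ and a function of $\Gt$.
Inserting this approximation in (\ref{eq:cond}) gives an operator of rank at most $R$.
Since $\|T\|_{\rm HS}<\infty$, its distance from $T$ is $\lesssim e^{-L/M}$.
Hence $N(L/M)\le R$ for a suitable $M$, and it suffices to bound $R$.

\emph{Step 1: cells.}
Split $\mathcal U$ into $n!$ parts according to the order of the weights, and consider one part.
Scan the $z_i$ in decreasing order of $u_i$, keeping each vector that is independent of those already kept.
Relabel the observations so that the resulting basis is $z_1,\dots,z_r$ with $u_1\le\dots\le u_r$.
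Then $z_i=\sum_{j\le r}\zeta_{ij}z_j$, where $\zeta_{ij}=0$ unless $u_i\le u_j$.

If $f=0$, replace $u$ by $u/u_1$; this only multiplies $\Lambda^{-\kappa}$ by a function of $u$.
A \emph{cell} is obtained by fixing $l_j=\lfloor\log u_j\rfloor$ for $j\le r$.
There are $\lesssim L^{r-1+\iota}$ cells.
In a cell, put $g_j=e^{l_j/2}\Gt^\top z_j$.
Then
\[
\Lambda=f+\sum_{j,k\le r}W_{jk}\,g_j^\top g_k,\qquad W_{jk}=e^{-(l_j+l_k)/2}\sum_iu_i\zeta_{ij}\zeta_{ik},
\]
and $|W_{jk}|\lesssim1$.
Also, $\Lambda\ge f+\sum_j\|g_j\|^2$.
So for some constants $M_0\ge1$ and $\delta>0$,
\[
\delta\Lambda_0\le\Lambda\le\Lambda_0,\qquad\Lambda_0=M_0\Big(f+\sum_j\|g_j\|^2\Big).
\]

For part (i), put $t_j=1$ for all $j$.
For part (ii), put $t_j=1+l_j-l_1\le3L$.
In both cases,
\begin{equation}
|W_{jk}|\lesssim e^{-(t_j+t_k)/2}\qquad(j\ne k).
\label{eq:off}
\end{equation}
Indeed, under (G) the basis carries the $r$ largest weights, so only weights $u_i\le u_1$ contribute to $W_{jk}$ when $j\neq k$.

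\emph{Step 2: approximation in a cell.}
Truncating the binomial series gives
\[
(\Lambda/\Lambda_0)^{-\kappa}=\Lambda_0^{-L}P+O(e^{-L/M}),\qquad P=\sum_{l=0}^L\binom{\kappa+l-1}{l}(\Lambda_0-\Lambda)^l\Lambda_0^{L-l}.
\]
By (\ref{eq:off}), $\Lambda$ and $\Lambda_0$ are linear forms with bounded coefficients in the variables
\[
f,\qquad\|g_j\|^2,\qquad e^{-(t_j+t_k)/2}g_j^\top g_k\quad(j<k).
\]
Thus $P$ is a homogeneous polynomial of degree $L$ in these variables.
Its coefficients depend only on $u$, and their absolute values sum to at most $e^{M_1L}$ for a constant $M_1$.

For a monomial of $P$, let $n_j$ be the number of factors of the third kind that involve the index $j$.
The absolute value of the monomial is at most $\Lambda_0^L\exp(-\sum_jt_jn_j/2)$.
Discard all monomials with $t_jn_j>2(M_1+1)L$ for some $j$.
This changes $\Lambda_0^{-L}P$ by at most $e^{-L}$.
Since $(\Lambda/\Lambda_0)^{-\kappa}\ge1$, the remaining terms, multiplied by $\Lambda_0^{-L-\kappa}$, approximate $\Lambda^{-\kappa}$ with the required relative error.

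\emph{Step 3: counting.}
Write $g_j=\|g_j\|\omega_j$ with unit vectors $\omega_j$.
Up to a constant, each remaining monomial is $\prod_j\|g_j\|^{k_j}$ times a product of inner products $\omega_j^\top\omega_k$.
Here $\sum_jk_j\le2L$, with equality if $f=0$, so there are $\lesssim L^{r-1+\iota}$ choices of $(k_1,\dots,k_r)$.

The product of inner products has degree $\lesssim L/t_j$ in $\omega_j$ and is invariant under a common orthogonal transformation of the $\omega_j$.
By the QR decomposition, it is determined by its values when each $\omega_j$ lies in the unit sphere of $\R^{\min\{d,j\}}$.
That sphere has dimension $d_j$, and polynomials of degree at most $l$ on it form a space of dimension $\lesssim(1+l)^{d_j}$.
Therefore a cell contributes
\[
\lesssim L^{r-1+\iota}\prod_{j=2}^r(L/t_j)^{d_j}
\]
terms to $R$.
With $t_j=1$, summing over cells gives $R\lesssim L^{D+r-2+2\iota}$.
Under (G), each $(t_2,\dots,t_r)$ arises from $\lesssim L^\iota$ cells, and (\ref{eq:sum}) gives the upper bounds in (ii).
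\hfill$\Box$

\subsection{Proof of the lower bounds}
We choose many points in the state space.
For each of them, we construct a function $\phi$ with $|\phi|\le e^{ML}$ such that $T\phi$ separates that point from the others.

Relabel the observations so that $z_1,\dots,z_r$ is a basis, and write $z_i=\sum_{j\le r}\zeta_{ij}z_j$.
A matrix $G$ is then specified by the vectors $g_j=G^\top z_j$, $j\le r$.
Let $\Ic=\{1,\dots,n\}$ if $f>0$, and let $\Ic=\{2,\dots,n\}$ if $f=0$.

\emph{Step 1: the points.}
For any numbers $\varrho_{jk}\in[0,1/d]$, where $j\le r$ and $1\le k\le d_j$, there are unit vectors $\omega_1,\dots,\omega_r\in\R^d$ with $\omega_j^\top\omega_k=\varrho_{jk}$.
Indeed, for each $j\ge d$ the prescribed Gram matrix of $\omega_1,\dots,\omega_{d-1},\omega_j$ is strictly diagonally dominant, so we can choose $\omega_1,\dots,\omega_{d-1}$ first and then each remaining $\omega_j$.
Fix one such choice for each $(\varrho_{jk})$.

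A \emph{group} of points is indexed by integers $0\le t_0\le\iota L$ and $1=t_1<t_2<\dots<t_r\le L$.
It consists of the matrices $G$ with
\[
g_j=\{\mu_je^{B(t_0+1-t_j)}\}^{1/2}\omega_j,
\]
where $B\ge2$ is a constant and the parameters range over the following grids.
\begin{itemize}
\item For $j\le r$ in $\Ic$, $\mu_j$ takes $L+1$ equally spaced values from $1$ to $2$. If $f=0$, then $\mu_1=1$, so that $q_1=1$.
\item For part (i), all $\varrho_{jk}$ are zero. For part (ii), $\varrho_{jk}$ takes $\lfloor L/t_j\rfloor+1$ equally spaced values from $0$ to $1/d$.
\end{itemize}
Let $R$ be the total number of points.
For part (i), $R\asymp L^{2r-2+2\iota}$.
For part (ii), $R$ has the order stated in the theorem, by (\ref{eq:sum}).
It therefore suffices to show that $\lambda_R\ge e^{-ML}$.

Since $\|g_{j+1}\|^2\le2e^{-B}\|g_j\|^2$, we can fix $B$ so large that $q_i=\|\sum_j\zeta_{ij}g_j\|^2\asymp\|g_{j(i)}\|^2$, where $j(i)$ is the first $j$ with $\zeta_{ij}\ne0$.
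Give each point the coordinates $\xi=(\log q_i)_{i\in\Ic}$.
At every point, $q_i\lesssim q_1$ and $\|\xi\|\le M_2L-1$ for a constant $M_2$.
Points in different groups have coordinates at distance at least $B-\log2>1$.

\emph{Step 2: separating functions.}
Fix a point, with coordinates $\xi^0$ and values $\mu_j^0$ and $q_i^0$.
On its group, $\mu_j=\mu_j^0\exp(\xi_j-\xi_j^0)$.
Under (S), we can write $(z_jz_k^\top+z_kz_j^\top)/2=\sum_iC_{ijk}z_iz_i^\top$, and hence
\[
\varrho_{jk}=\sum_iC_{ijk}\exp\{\xi_i-(\xi_j+\xi_k)/2\},
\]
with the convention $\xi_1=0$ if $f=0$.
We use these formulas to define $\mu_j$, and in part (ii) also $\varrho_{jk}$, for all $\xi\in\R^{\Ic}$.
Let $\Pi(\xi)$ be the product of the Lagrange basis polynomials in these variables that equals one at $\xi^0$ and zero at the other points of the group.

A Lagrange basis polynomial for $l+1$ equally spaced nodes in a fixed interval has coefficients of total absolute value at most $e^{Ml}$.
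This follows from $k!(l-k)!/l^l\ge(2e)^{-l}$.
When $\varrho_{jk}$ is written in terms of exponentials of $\xi-\xi^0$, its coefficients have absolute values $|C_{ijk}|q_i^0/(q_j^0q_k^0)^{1/2}\lesssim e^{Bt_j}$, because $k<j$.
The degree in $\varrho_{jk}$ is at most $L/t_j$.
Consequently, for a constant $M_3$, we have a finite expansion
\[
\Pi(\xi)=\sum_\gamma C_\gamma\exp\{\gamma^\top(\xi-\xi^0)\},\qquad\|\gamma\|\le M_3L,\qquad\sum_\gamma|C_\gamma|\le e^{M_3L}.
\]
Put $A=2M_3+1$ and
\[
\Psi(\xi)=\Pi(\xi)\exp(-AL\|\xi-\xi^0\|^2).
\]
If $\|\xi-\xi^0\|\ge1$, then $|\Psi(\xi)|\le e^{-L}$.
Thus $\Psi(\xi^0)=1$ and $|\Psi|\le e^{-L}$ at the other $R-1$ points.

By completing squares, $\Psi$ is a linear combination of translates of $\exp(-AL\|\xi\|^2)$ with coefficients of total absolute value at most $e^{ML}$.
It follows that $\Psi$ is Lipschitz with constant $e^{ML}$ and that
\begin{equation}
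\Psi(\xi)=\int\widehat\Psi(\theta)e^{-\ii\theta^\top\xi}d\theta,\qquad|\widehat\Psi(\theta)|\le e^{ML}\exp\{-\|\theta\|^2/(4AL)\}.
\label{eq:fourier}
\end{equation}

\emph{Step 3: an approximate preimage under $T$.}
Let $\sigma=\kappa/(|\Ic|+1)$ and, for $v\in\R^{\Ic}$,
\[
\psi(v)=\exp\Big(\sigma\sum_jv_j\Big)\Big(1+\sum_je^{v_j}\Big)^{-\kappa}\le\exp\Big(-\sigma\max_j|v_j|\Big).
\]
By the Dirichlet integral,
\[
\widehat\psi(\theta)=\int\psi(v)e^{\ii\theta^\top v}dv=\Gamma\Big(\sigma-\ii\sum_j\theta_j\Big)\prod_j\Gamma(\sigma+\ii\theta_j)\Big/\Gamma(\kappa).
\]
The gamma function has no zeros, so Stirling's formula gives $|\widehat\psi(\theta)|\ge e^{-M(1+\|\theta\|)}$.
Let $\chi(v)$ be the real part of $\int\{\widehat\Psi(\theta)/\widehat\psi(\theta)\}e^{\ii\theta^\top v}d\theta$.
By (\ref{eq:fourier}), $|\chi|\le e^{ML}$, and by Fubini's theorem, $\int\psi(\xi+v)\chi(v)dv=\Psi(\xi)$.
Since $\psi$ decays exponentially, there is a constant $A_1$ such that
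\begin{equation}
\Big|\int_{\|v\|\le A_1L}\psi(\xi+v)\chi(v)dv-\Psi(\xi)\Big|\le e^{-L}\qquad\text{for }\|\xi\|\le M_2L.
\label{eq:trunc}
\end{equation}

If $f>0$, put $u_*=e^{-A_1L}$ and $q_*=f/u_*$.
If $f=0$, put $u_*=u_1$ and $q_*=\qt_1$.
For $i\in\Ic$, let $v_i=\log(u_i/u_*)$ and $\xi_i=\xi_i(\Gt)=\log(\qt_i/q_*)$.
In both cases,
\[
\Lambda=u_*q_*\Big(1+\sum_{i\in\Ic}e^{\xi_i+v_i}\Big).
\]
Define
\[
\phi(u)=\frac{u_*^\kappa\,\chi(v)\exp(\sigma\sum_{i\in\Ic}v_i)}{w(u)\prod_{i=1}^nu_i}\,1\big(\|v\|\le A_1L,\ e^{-A_1L-1}\le u_*\le e^{-A_1L}\big).
\]
On the support of $\phi$, all $u_i$ lie in $[e^{-2A_1L-1},1]$, so $|\phi|\le e^{ML}$.
We now use (\ref{eq:cond}) and change variables from $u$ to $v$, or to $(\log u_1,v)$ if $f=0$.
This gives
\begin{equation}
T\phi(\Gt)=\Omega(\Gt)\int_{\|v\|\le A_1L}\psi(\xi+v)\chi(v)dv,\qquad\Omega(\Gt)=\frac{\exp(-\sigma\sum_{i\in\Ic}\xi_i)}{Fq_*^\kappa}.
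\label{eq:Tphi}
\end{equation}
The factor $\Omega$ is the same for all $R$ points.
By (\ref{eq:F}) and $\Qt\ge q_*e^{\xi_n}$, we have $\Omega\ge e^{-ML}$ whenever $\|\xi\|\le M_2L$.

\emph{Step 4: conclusion.}
Number the points as $G^1,\dots,G^R$, with coordinates $\xi^k$ and functions $\phi_k$.
Let $\mathcal A_k$ be the event $\|\xi(\Gt)-\xi^k\|\le e^{-A_2L}$.
If the constant $A_2$ is large, then Step 2, (\ref{eq:trunc}), and (\ref{eq:Tphi}) show that
\begin{equation}
|T\phi_l/\Omega-1(l=k)|\le3e^{-L}\qquad\text{on }\mathcal A_k
\label{eq:peak}
\end{equation}
for all $k$ and $l$.

We claim that $P(\mathcal A_k)\ge e^{-ML}$.
Let $G^*=q_*^{1/2}G^k$ if $f>0$, and let $G^*=G^k$ if $f=0$.
At $G^*$, all $q_i$ lie in $[e^{-ML},e^{ML}]$.
Hence, with $\ep=e^{-A_3L}$ for a large constant $A_3$, the event $\mathcal A_k$ occurs whenever $\|G-G^*\|\le\ep$ in operator norm and, if $f>0$, $|\alpha-1|\le\ep$.
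Adding $\ep/2$ to the singular values of $G_y^*$ shows that this ball contains a ball of radius $\ep/4$ on which all singular values of $G_y$ lie in $[\ep/4,e^{ML}]$.
On the smaller ball, the posterior density $p(G)\propto|\det G_y|^{\nu-d}\prod_i(b+q_i)^{-s}$ is at least $e^{-ML}$.
Since $\alpha$ is independent of $G$ when $f>0$, the claim follows.

Let $\phi=\sum_l\tau_l\phi_l$, where $\max_l|\tau_l|=|\tau_k|=1$.
Since $R$ is at most a power of $L$, (\ref{eq:peak}) gives $|T\phi|\ge\Omega/2$ on $\mathcal A_k$.
Therefore $\|T\phi\|\ge e^{-ML}$, while $\|\phi\|\le Re^{ML}$.
So the $\phi_l$ span an $R$-dimensional space on which $\|T\phi\|^2\ge e^{-ML}\|\phi\|^2$.
The min--max principle gives $\lambda_R\ge e^{-ML}$, which finishes the proof of Theorem \ref{thm:decay}.
\hfill$\Box$

\section{Implications for Spectral Gap Estimation}
\label{sec:gap}
Consider the collapsed case with $d=c=1$, and write $\beta$ for $\Bc$.
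Fix $\hat u\in(0,\infty)^n$ and $j\ge1$.
Draw $\beta^*\sim p(\beta|\hat u)$, run the chain for $j-1$ steps from $\beta^*$, and draw $u^*$ given the last state.
Then $Z_j=p(\beta^*|u^*)/p(\beta^*|\hat u)$ is the unbiased estimator of $\sum_k\lambda_k^j$ from \cite{qhk2019}.
Proposition 5.1 of \cite{h2026} shows that its variance is finite if $2a>(3n+p)/(n-p)$, which requires more than three degrees of freedom.
The bound (\ref{eq:env}) removes the term of order $n$ from the numerator.

\begin{prp}
Suppose that {\rm(G)} holds and that any $p$ of the $x_i$ are linearly independent.
If $2a>3p/(n-p)$, then $\sup_j{\rm Var}(Z_j)<\infty$.
\end{prp}

\noindent{\bf Proof.}\ \
Here $m=n-p$ and $\kappa=n/2$, and the assumption says that $ms>\kappa+p$.
Let $S(\beta,u)=\sum_iu_i(y_i-x_i^\top\beta)^2$.
Integrating out the error variance gives
\[
p(\beta|u)=C\,\Big|\sum_iu_ix_ix_i^\top\Big|^{1/2}\Big\{\min_{\beta'}S(\beta',u)\Big\}^{(n-p)/2}S(\beta,u)^{-n/2}
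\]
for a constant $C$.
The determinant is $\lesssim u_{(n)}^p$.
Interpolating the $p$ observations with the largest weights shows that the minimum is $\lesssim u_{(m)}$.
By Lemma \ref{lem:rank}, $S(\beta,u)\gtrsim u_{(m)}S(\beta,\hat u)$.
Hence $p(\beta|u)/p(\beta|\hat u)\lesssim(\uu/\ul)^{p/2}$ for all $\beta$.
By (\ref{eq:env}),
\[
E[Z_j^2]\lesssim\int w(u)\,\uu^{\,p}\,\ul^{-\kappa-p}du
\]
uniformly in $j$.
The integral is finite by (\ref{eq:mom}) and H\"older's inequality.
\hfill$\Box$

\end{document}
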